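# Exact shadow variable requirements for self-connected missingness in several mediators and an outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** When mediators and outcomes influence their own missingness, shadow variables can restore identification. For two such variables, Nguyen et al. (2024) give three sufficient models with an external shadow variable. We determine exactly how much completeness is needed for any number of variables, each of which may influence every response indicator. The indicators may share unobserved causes within blocks and influence one another between blocks. The shadow variables may be incomplete, and their indicators may be part of the same structure. We prove that completeness for $s$ variables at a time guarantees identification if and only if $s$ reaches an explicit graph parameter. With unobserved common causes alone, the parameter is the treewidth plus one. With direct influence alone, it is the clique number. In particular, if the common causes form a tree, completeness for pairs suffices however many variables are incomplete, and the complete-case weight has a closed form. For models with common causes alone, we also give an exact criterion for general families of completeness conditions, and we show that too few single-index shadow variables fail at every smooth positive law.

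## 1 Introduction

A mediation analysis with several mediators needs the joint distribution of the mediators and the outcome. Each of these variables may be missing for reasons related to its own value. Shadow variables (SVs) address this problem, but the standard argument requires them to be complete for all the incomplete variables jointly. That requirement becomes harder to meet with each added variable. This paper asks how far it can be lowered when something is known about the connections among the response indicators.

### 1.1 Motivating examples

Both examples are hypothetical variations on studies discussed by Nguyen et al. (2024).

**Multiple informants example.** A school trial has three mediators, reported by the teacher, the student and a parent, and an outcome collected at follow-up. Classroom disruption affects response to the teacher and student reports. Absenteeism affects the student report and the follow-up. Moving house affects the follow-up and the parent report. None of these causes is recorded, and all four variables may influence all four indicators. Must the SVs be rich enough for four variables at once?

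**Earnings example.** A training study has self-reported earnings and two SVs, later spending and an administrative record. Survey fatigue affects whether earnings and spending are reported. Leaving the region affects whether earnings are reported and whether the record is found. The missingness of each SV thus shares an unobserved cause with the missingness of earnings. Can these SVs still be used?

### 1.2 Related work

SV identification rests on an integral equation and a completeness condition (d'Haultfœuille, 2010; Miao et al., 2024). Yang et al. (2019) apply such equations pattern by pattern to several incomplete confounders, under joint completeness. Zuo et al. (2025) use them for a mediator and an outcome.

The closest work is Nguyen et al. (2024, sections 4.1 and 4.3). Their *combined* model leaves two indicators unrestricted and requires joint completeness. Their *parallel* model makes the indicators conditionally independent and requires completeness for one variable at a time. Their *sequential* model instead excludes one variable from the other's response probability. They allow the SV to be incomplete under a condition, mSV, whose graphical models exclude unobserved causes shared by the SV's indicator and the other indicators. All of these are sufficient conditions.

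Other multivariate results restrict the mechanism in different ways. In Li et al. (2023), an indicator is independent of the other variables given its own variable and the other indicators. Jin et al. (2026) treat two mediators with conditionally independent indicators. Wang et al. (2026) and Díaz (2026) rely on temporal order. Nabi et al. (2020) characterize full-law identification in graphs with hidden variables. They impose no completeness conditions, and self-censoring then rules out identification.

Our tools come from other areas. We use the product property of binary marginal independence models (Drton and Richardson, 2008), its logarithmic form (Roverato et al., 2013), and the duality between treewidth and brambles (Seymour and Thomas, 1993). Our block structures are a kind of chain graph model (Drton, 2009). Recovering a normalizing constant from ratios of cell probabilities is also the central task of capture–recapture analysis (Fienberg, 1972; Aleshin-Guendel, 2020). There, one cell is unseen, whereas here most cells may be out of reach.

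### 1.3 Our contributions

**An exact threshold.** Theorem 1 gives the necessary and sufficient order of completeness for every block structure and any number of variables. The combined and parallel models are its two-variable cases. Corollary 1 extends the sequential model in the same way. The required order can stay at two even when unobserved causes link all the indicators into one connected set.

**Incomplete shadow variables.** Theorem 1 lets SV indicators share unobserved causes with the other indicators and influence them. Proposition 1 also replaces the two alternatives of mSV by one condition that contains both.

**Sharper converses.** For models without direct influence, Theorem 2 decides identification for general families of completeness conditions. Theorem 3 shows that failure below the threshold is not confined to specially constructed laws.

### 1.4 Overview of the paper

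Section 2 gives the setting. Section 3 states the main result and relates it to the examples. Section 4 refines it for models with unobserved common causes, and Section 5 discusses its limits. All proofs are in the Appendix.

## 2 Setting

### 2.1 Setting and estimands

Let $X$ be covariates and $A$ an exposure, both fully observed. Let $M$ be a vector of mediators and $Y$ an outcome, and write $V=(V_1,\dots,V_K)$ for the *main variables* $(M,Y)$. Under standard assumptions (Imai et al., 2010), direct and indirect effects are contrasts of

$$\theta(a,a')=\mathrm E\big(\mathrm E\{\mathrm E[Y\mid X,A=a,M]\mid X,A=a'\}\big).$$

Our target is therefore the law of $V$ given $(X,A)$. We suppress $(X,A)$ from now on. Every function and conditioning set below may include them.

The SVs are $Z=(Z_0,Z_1,\dots,Z_L)$. The component $Z_0$ is always observed and may be multivariate or absent. The other $L\ge0$ components may be missing. Let $N=N_V\cup N_Z$ index the $K$ main variables and the $L$ incomplete SVs, with response indicators $R=(R_i)_{i\in N}$.

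Write $R_I=1$ when $R_i=1$ for all $i\in I$, and let $\mathsf S=\{i:R_i=0\}$. For $S\subseteq N$, let $O_S$ consist of $Z_0$ and all variables with index outside $S$. The observed data are $(\mathsf S,O_{\mathsf S})$. Put

$$\pi(S\mid V)=\mathrm P(\mathsf S=S\mid V).$$

Variables take values in arbitrary standard Borel spaces. A set of assumptions *identifies* the target if any two laws that satisfy them and have the same observed-data law give $V$ the same law.

### 2.2 Order of completeness

Call $S\subseteq N$ *covered* if, for every $t(V)$ that is square integrable among complete cases,

$$\mathrm E[t(V)\mid O_S,R=1]=0\quad\Longrightarrow\quad t(V)=0\ \text{ a.s. given }R=1.$$

In words, the SVs outside $S$ are complete for the main variables inside $S$, given the remaining main variables. This is a property of the observed-data law. Subsets of covered sets are covered, by iterated expectation, and $N_Z$ is always covered.

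*Completeness of order $s$* means that every set of size at most $s$ is covered. It corresponds roughly to having $s$ SVs, each as rich as one main variable. Lemma 4 in the Appendix verifies this for linear measurements with normal errors.

### 2.3 Connections among the response indicators

A *structure* $G$ has three parts:

- a partition of $N$ into blocks;
- an undirected graph $H_B$ on each block $B$, whose edges allow unobserved common causes;
- a directed acyclic graph $\mathcal D$ on the blocks, where $B'\to B$ allows every indicator in $B'$ to influence every indicator in $B$.

Let $\mathrm{pa}(B)$ be the union of the parent blocks of $B$. Let $\pi_B(\cdot\mid T,V)$ be the law of $\mathsf S\cap B$ given $V$ and $\mathsf S\cap\mathrm{pa}(B)=T$. Two subsets of a block are *separated* if they are disjoint and no edge joins them.

**Assumption G:**

$$Z\perp\!\!\!\perp R\mid V,\tag{G-1}$$

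$$\pi(S\mid V)=\prod_B\pi_B\big(S\cap B\mid S\cap \mathrm{pa}(B),V\big),\tag{G-2}$$

$$R_I\perp\!\!\!\perp R_J\mid R_{\mathrm{pa}(B)},V\quad\text{for all separated }I,J\subseteq B,\tag{G-3}$$

$$\mathrm E[1/\pi(\emptyset\mid V)]<\infty,\ \text{ and if $\mathcal D$ has an arrow, all }\pi(S\mid V)>0\text{ a.s.}\tag{G-4}$$

The moment condition in G-4 makes the complete-case weight square integrable among complete cases, so that completeness applies to it.

For a causal reading, let each indicator be generated from $V$, the indicators in its parent blocks, and unobserved causes, including its own noise. Suppose these causes are mutually independent given $V$ and are jointly independent of $Z$ given $V$. Suppose also that each cause acts on pairwise joined indicators of one block. Then G-1 to G-3 hold. The distributions and dimensions of the causes are unrestricted, as is the dependence of the indicators on $V$.

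## 3 Identification with shadow variables of limited order

### 3.1 A general theory

A *tree decomposition* of a graph $H$ is a tree whose nodes $\tau$ carry vertex sets $F_\tau$, called bags. Every vertex and every edge of $H$ must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. The *treewidth* $\mathrm{tw}(H)$ is the smallest achievable maximum bag size, minus one. Define

$$\kappa(G)=\max_{\mathcal K}\ \sum_{B\in\mathcal K}\{\mathrm{tw}(H_B)+1\},$$

where $\mathcal K$ ranges over sets of blocks that are pairwise adjacent in $\mathcal D$.

**Theorem 1.** *Let $G$ be any structure and $s\ge L$ an integer. Assumption G and completeness of order $s$ identify the law of $V$ if and only if*

$$s\ge\kappa(G).$$

*When $s<\kappa(G)$, the two indistinguishable laws can both be generated by unobserved causes as in Section 2.3. In one of them, $(V,Z)$ is normal and the indicators are independent of each other and of $(V,Z)$, with any prescribed response rates in $(0,1)$.*

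Table 1 lists some cases.

**Table 1.** The required order of completeness.

| Connections among the indicators | $\kappa$ |
|---|---|
| None (the parallel model when $K=2$, $L=0$) | $1$ |
| Common causes forming a forest with at least one edge | $2$ |
| Common causes forming a cycle | $3$ |
| Direct influence only, along any directed acyclic graph | largest clique size |
| A cause common to all (the combined model when $K=2$, $L=0$) | $K+L$ |

Identification starts from the *local weights*

$$w_S(V)=\frac{1}{\mathrm P(R_S=1\mid V,R_{N\setminus S}=1)}=\sum_{T\subseteq S}\frac{\pi(T\mid V)}{\pi(\emptyset\mid V)}.\tag{1}$$

Each satisfies the usual SV equation

$$\frac1{\mathrm P(R_S=1\mid O_S,R_{N\setminus S}=1)}=\mathrm E[w_S(V)\mid O_S,R=1],\tag{2}$$

which identifies it when $S$ is covered. The remaining task is to obtain $1/\pi(\emptyset\mid V)$ from the weights of small sets. The target then follows from

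$$\mathrm P(dv)=\mathrm P(dv,R=1)/\pi(\emptyset\mid v).\tag{3}$$

### 3.2 Models with unobserved common causes

Suppose there is one block, with graph $H$.

**Identification.** For every tree decomposition of $H$,

$$\frac1{\pi(\emptyset\mid V)}=\frac{\prod_{\text{nodes }\tau}w_{F_\tau}(V)}{\prod_{\text{edges }\tau\tau'}w_{F_\tau\cap F_{\tau'}}(V)}.\tag{4}$$

Only the bags need to be covered. When $H$ is a forest, (4) becomes

$$\frac1{\pi(\emptyset\mid V)}=\prod_{i\in N}w_i(V)\prod_{ij\in H}\frac{w_{ij}(V)}{w_i(V)\,w_j(V)}.\tag{5}$$

This is the weight of the parallel model, multiplied by one correction for each edge.

Formula (4) resembles the clique–separator factorization of decomposable models (Lauritzen, 1996). Its content is different: each factor conditions on response to all the other variables, and the graph encodes marginal independence given $V$.

**Testable implications.** The weight in (4) must satisfy $\mathrm E[\mathbb 1(R=1)/\pi(\emptyset\mid V)\mid Z_0]=1$. Two decompositions with covered bags must also give the same weight. For the four-cycle with completeness of order three, this says

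$$w_{123}\,w_{134}/w_{13}=w_{124}\,w_{234}/w_{24}.$$

### 3.3 Models with direct influence

With several blocks, we apply (4) to the last block for suitable response patterns of its parents. We then divide out that block and repeat. Appendix A.2 gives the recursion.

The number of parents of an indicator does not determine the order. If any number of unconnected indicators all influence one further indicator, order two suffices.

### 3.4 Sequential models

Temporal order can lower the requirement, because early indicators may not depend on later variables. Let $L=0$ and divide $N$ into stages $N_1,\dots,N_m$. Subscripts such as $\le j$ refer to stages.

**Corollary 1.** *Assume G-1 and, for every $j$,*

$$R_{N_j}\perp\!\!\!\perp V_{>j}\mid V_{\le j},R_{<j}=1.$$

*In the subpopulation $R_{<j}=1$, with $V_{<j}$ as covariates, suppose that stage $j$ satisfies G-2 to G-4 for a structure $G_j$ and has completeness of order $s$. These assumptions identify the law of $V$ if and only if $s\ge\max_j\kappa(G_j)$.*

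Two stages with one variable each give the sequential model of Nguyen et al. (2024). Here and in Table 1 we refer to their models under the common SV independence assumption G-1.

### 3.5 Missingness in the shadow variables

In Theorem 1, the indicators of $Z_1,\dots,Z_L$ may depend on $V$ and may occupy any position in $G$. By G-1, they may not depend further on the SV values. The next result allows that dependence for $Z_0$.

**Proposition 1.** *Suppose $Z_0$ is observed only when $R_0=1$, where $R_0$ is not a component of $R$, and*

$$\mathrm P(R_0=1\mid V,Z,\mathsf S)=\alpha(V,Z)\,\beta(\mathsf S)\tag{6}$$

*for unknown positive functions $\alpha$ and $\beta$. The sufficiency part of Theorem 1 still holds, with covered sets defined among cases with $R=1$ and $R_0=1$.*

For one main variable, the two alternatives of mSV are the cases of constant $\alpha$ and constant $\beta$. Condition (6) permits both kinds of dependence at once.

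### 3.6 Relating to the examples

In the multiple informants example, the common causes form a path, so $\kappa=2$. With four five-level variables, joint completeness needs an SV with at least $625$ categories. Completeness of order two can hold with $25$.

In the earnings example, the graph is the path $R_{Z_1}-R_Y-R_{Z_2}$, so $\kappa=L=2$. Under Assumption G, if each SV is complete for earnings, the weight is

$$w_{\{Y,Z_1\}}\,w_{\{Y,Z_2\}}/w_{\{Y\}}.$$

Each SV identifies the correction for the cause attached to the other. With only one of the SVs we have $L=1<\kappa=2$, and its completeness does not give identification.

## 4 Further results for unobserved common causes

Throughout this section there is one block, with graph $H$.

### 4.1 Uneven completeness

Main variables can differ in dimension, and SVs can differ in what they measure. Coverage then depends on more than the size of a set. Let $\Delta$ be any family of subsets of $N$ that is closed under taking subsets and contains $N_Z$. By Section 2.2, the covered sets of any law form such a family.

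**Theorem 2.** *Assumption G and coverage of all sets in $\Delta$ identify the law of $V$ if and only if there are real numbers $(c_S)_{S\in\Delta}$ such that*

$$\sum_{S\in\Delta}c_S=1,\qquad \sum_{\substack{S\in\Delta:\ C\text{ is a}\\ \text{component of }H-S}}c_S=0\quad\text{for every nonempty connected }C\subseteq N.\tag{7}$$

*In that case $1/\pi(\emptyset\mid V)=\prod_{S\in\Delta}w_S(V)^{c_S}$. Otherwise, identification fails already for binary main variables and finite-valued SVs. If also $K\ge2$, the sign of the indirect effect $\theta(1,1)-\theta(1,0)$ is not identified.*

### 4.2 Non-identification at every smooth law

The converses above exhibit particular pairs of laws. When the main variables are continuous and each SV measures one index of them, the failure is general.

Suppose there are $s$ SVs in total, of which $L$ are incomplete and the rest form $Z_0$. Suppose the $j$th has the form

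$$g_j\{\gamma_j(V),\varepsilon\},\qquad j=1,\dots,s,\tag{8}$$

where $\gamma_j$ is real valued, $g_j$ is measurable, and the random element $\varepsilon$ is independent of $V$. Below, smooth means infinitely differentiable.

**Theorem 3.** *Let a law satisfy Assumption G and (8), with $V\in\mathbb R^K$ and $s\le\mathrm{tw}(H)$. Suppose that on some nonempty open set, $V$ has a continuous positive density, every $\gamma_j$ is smooth, and every $\pi(S\mid\cdot)$ is smooth and positive. Then there is another law satisfying Assumption G with the same observed-data law, the same law of $Z$ given $V$, and a different law of $V$.*

By Lemma 4 and Theorem 1, $\mathrm{tw}(H)+1$ linear measurements in general position, with independent standard normal errors, do give identification. The number of single-index SVs needed is therefore exactly $\mathrm{tw}(H)+1$.

## 5 Discussion

The completeness needed for self-connected missingness is set by the connections among the response indicators, and it need not grow with the number of incomplete variables. This has a consequence for study design. An unrestricted unobserved cause of all the indicators forces joint completeness. Recording that cause can reduce the order to two if the remaining causes form a forest.

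The results have three limits. First, necessity concerns models in which every main variable may influence every indicator, apart from the temporal exclusions of Corollary 1. Further exclusions may lower the requirement. Second, a graph with arbitrarily interleaved common causes and direct influences can always be enlarged to a block structure, but Theorem 1 then gives only an upper bound on its required order. Third, we have not studied estimation. Formula (4) reduces it to equations of the familiar type (2), whose errors would need to be analyzed jointly.

# APPENDIX

## A Appendix to Section 3 (Identification with shadow variables of limited order)

Call a real function $f$ on the vertex subsets of a graph *additive* if $f(I\cup J)=f(I)+f(J)$ for all separated $I,J$. Then $f(\emptyset)=0$, and $f(I)$ is the sum of $f$ over the components of $I$.

We regard laws and signed measures for $R_B$ as measures on missing sets. The event $\{R_I=1\}$ equals $\{\mathsf S\cap B\subseteq B\setminus I\}$. By Möbius inversion, any assignment of values to these events defines a unique signed measure.

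### A.1 Local weights and the product formula

**Lemma 1.** *Under G-1 and G-4, equation (2) holds. If $S$ is covered, then $w_S$ and $\pi(S\mid V)/\pi(\emptyset\mid V)$ are identified.*

*Proof.* This is the standard SV argument. For bounded $g$, conditioning on $(V,Z)$ and using G-1 gives

$$\mathrm E[g(O_S)\mathbb 1(R_{N\setminus S}=1)]=\mathrm E[g(O_S)w_S(V)\pi(\emptyset\mid V)]=\mathrm E[g(O_S)w_S(V)\mathbb 1(R=1)].$$

This is (2). Since $1\le w_S\le1/\pi(\emptyset\mid V)$, G-4 makes $w_S$ square integrable among complete cases. Coverage makes it the only such solution. By G-4, the law of $V$ has the same null sets as its complete-case law, so $w_S(V)$ is identified almost surely. The same holds for all subsets of $S$, and Möbius inversion of (1) gives the ratio. ∎

**Lemma 2.** *Let $\rho$ be a law for $R_B$ with $\rho(\emptyset)>0$, under which separated sets of indicators are independent. Put $w_S=\sum_{T\subseteq S}\rho(T)/\rho(\emptyset)$. For any tree decomposition of $H_B$,*

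$$\frac1{\rho(\emptyset)}=\frac{\prod_\tau w_{F_\tau}}{\prod_{\tau\tau'}w_{F_\tau\cap F_{\tau'}}}.$$

*Proof.* The function $f(I)=\log\rho\{R_I=1\}$ is finite and additive, and $\log w_S=f(B\setminus S)-f(B)$.

For a vertex $i$, let $\mathcal T_i$ be the subtree of nodes whose bags contain $i$. Adjacent vertices have intersecting subtrees. For adjacent nodes $\tau,\tau'$, let $I(\tau,\tau')$ be the set of $i$ for which $\mathcal T_i$ lies entirely on the $\tau'$ side of the edge $\tau\tau'$.

A vertex is outside $F_\tau$ exactly when its subtree lies in a single branch at $\tau$. Vertices belonging to different branches are not adjacent. Hence

$$f(B\setminus F_\tau)=\sum_{\tau'\text{ adjacent to }\tau}f\{I(\tau,\tau')\}.$$

A vertex is outside $F_\tau\cap F_{\tau'}$ exactly when its subtree lies on one side of that edge. Hence

$$f\{B\setminus(F_\tau\cap F_{\tau'})\}=f\{I(\tau,\tau')\}+f\{I(\tau',\tau)\}.$$

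Summing the first display over nodes and the second over edges gives the same total. A tree has one more node than it has edges, so

$$\sum_\tau\log w_{F_\tau}-\sum_{\tau\tau'}\log w_{F_\tau\cap F_{\tau'}}=-f(B)=-\log\rho(\emptyset).\qquad∎$$

This proves (4). For (5), take one bag for each vertex and one for each edge of the forest, linked by incidence. Join different components by tree edges with empty intersection, for which $w_\emptyset=1$.

### A.2 Proof of Theorem 1: sufficiency

Fix an optimal tree decomposition of each $H_B$. Call $T\subseteq N$ *admissible* if the blocks it meets are pairwise adjacent in $\mathcal D$ and each $T\cap B$ lies in a bag. Admissible sets have size at most $\kappa(G)\le s$. By Lemma 1, their ratios $\pi(T\mid v)/\pi(\emptyset\mid v)$ are identified.

Fix $v$ outside a null set and suppress it. List the blocks $B_1,\dots,B_m$ in topological order. Let $\pi_j$ be the law of the missing set within $B_1\cup\dots\cup B_j$. We show by downward induction that $\pi_j(T)/\pi_j(\emptyset)$ is identified for every admissible $T$ in that union. The case $j=m$ has just been established.

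Assume the claim for $j$. Take an admissible $T\subseteq B_1\cup\dots\cup B_{j-1}$ and put $T'=T\cap\mathrm{pa}(B_j)$. If $S$ lies in a bag of $B_j$, then $T'\cup S$ is admissible, because every block meeting $T'$ is a parent of $B_j$. By G-2,

$$\frac{\pi_{B_j}(S\mid T')}{\pi_{B_j}(\emptyset\mid T')}=\frac{\pi_j(T'\cup S)}{\pi_j(T')}.$$

The denominators are positive by G-4; when $\mathcal D$ has no arrow, $T'$ is empty. The right side is identified by the induction hypothesis. By G-3, Lemma 2 applies to $\pi_{B_j}(\cdot\mid T')$, and it identifies $\pi_{B_j}(\emptyset\mid T')$.

This argument includes $T=\emptyset$. Therefore

$$\frac{\pi_{j-1}(T)}{\pi_{j-1}(\emptyset)}=\frac{\pi_j(T)}{\pi_j(\emptyset)}\cdot\frac{\pi_{B_j}(\emptyset\mid\emptyset)}{\pi_{B_j}(\emptyset\mid T')}$$

is identified, which completes the induction. Along the way we have identified every factor of $\pi(\emptyset)=\prod_j\pi_{B_j}(\emptyset\mid\emptyset)$. Equation (3) gives the law of $V$. ∎

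### A.3 Two constructions

The first construction shows that the perturbations we need can be generated by actual unobserved causes. Related dimension results are given by Evans (2018).

**Lemma 3.** *Let $\varphi$ be additive on a graph with vertex set $B$. Let $p_i\in(0,1)$ and $p_I=\prod_{i\in I}p_i$. For all real $u$ near zero, there is a strictly positive law $\rho^u$ for $R_B$ with*

$$\rho^u\{R_I=1\}=p_I\,e^{u\varphi(I)}\qquad(I\subseteq B).$$

*It is generated by independent unobserved variables on the edges, whose laws do not depend on $u$. Given these variables, the indicators are independent, and each depends only on the variables on its own edges.*

*Proof.* Put $\mu(C)=\sum_{I\subseteq C}(-1)^{|C\setminus I|}\varphi(I)$, so that $\varphi(I)=\sum_{C\subseteq I}\mu(C)$ and $\mu(\emptyset)=0$. Suppose $C$ is the union of nonempty separated sets $C_1,C_2$. Then $\varphi(I)=\varphi(I\cap C_1)+\varphi(I\cap C_2)$ for $I\subseteq C$, and the alternating sum of each term vanishes. Thus $\mu$ is supported on nonempty connected sets.

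For each such set $C$, choose a rooted spanning tree and place a uniform random sign on each of its edges. Take all signs independent, also across different $C$. Let $\xi_{i,C}$ be the product of the signs of this tree at $i$, with an empty product equal to one. For nonempty $I\subseteq C$,

$$\mathrm E\prod_{i\in I}\xi_{i,C}=\mathbb 1(I=C).\tag{A1}$$

Indeed, if $I=C$, every sign appears twice. Otherwise some tree edge leaves $I$, and its sign appears once.

Choose $\eta\in(0,1)$ with $p_i(1+\eta)^{2^{|B|}}<1$ for all $i$. Set $\lambda_{i,C}=\eta$ away from the root, and $\lambda_{i,C}=\eta^{1-|C|}(e^{u\mu(C)}-1)$ at the root. For small $|u|$, all $|\lambda_{i,C}|\le\eta$. Given the signs, draw the $R_i$ independently with success probabilities

$$p_i\prod_{C\ni i}(1+\lambda_{i,C}\,\xi_{i,C})\in(0,1).$$

By independence across $C$ and (A1),

$$\rho^u\{R_I=1\}=p_I\prod_{C\subseteq I}\Big(1+\prod_{i\in C}\lambda_{i,C}\Big)=p_I\prod_{C\subseteq I}e^{u\mu(C)}=p_Ie^{u\varphi(I)},$$

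where $C$ ranges over nonempty connected sets. The unobserved variable on an edge is the collection of signs placed on it. ∎

The second construction gives SVs of order $s$, together with a perturbation that larger missing sets do not reveal. Part (b) uses the familiar null functions for finitely many projections in tomography (see Smith et al., 1977).

**Lemma 4.** *Let $V\in\mathbb R^K$ and $Z=\Gamma V+\varepsilon\in\mathbb R^s$, with $\varepsilon$ standard normal and independent of $V$. Suppose every square submatrix of $\Gamma$ is nonsingular, as holds for the Cauchy matrix $\Gamma_{jk}=1/(j+k)$. Let $L\le s$ coordinates of $Z$ be the incomplete SVs, and let the rest form $Z_0$.*

*(a) Under G-1 and G-4, completeness of order $s$ holds, whatever the law of $V$.*

*(b) If $V$ is standard normal, there is a nonzero, continuous, compactly supported $t$ with $\mathrm E[t(V)\mid O_S]=0$ whenever $|S|>s$.*

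*Proof.* Let $\Gamma_S$ consist of the rows for SVs outside $S$ and the columns for main variables in $S$. It has $s-|S\cap N_Z|$ rows and $|S\cap N_V|$ columns. It is injective if $|S|\le s$, and it has a nonzero kernel otherwise.

(a) Let $|S|\le s$ and $\mathrm E[t(V)\mid O_S,R=1]=0$. By G-1, the law of $Z$ given $V$ is unchanged among complete cases. Condition on $R=1$ and on the main variables outside $S$. For almost every value of these, multiplying the conditional law of $V_{S\cap N_V}$ by $t$ gives a finite signed measure $\nu$.

The hypothesis says that the image of $\nu$ under $\Gamma_S$, convolved with a normal law, is zero. A normal characteristic function has no zeros, so the image is zero. Injectivity gives $\nu=0$.

(b) For each $S$ with $|S|>s$, choose a nonzero $e_S\in\mathbb R^K$ supported on $S\cap N_V$ and lying in the kernel of $\Gamma_S$. Take a nonzero smooth $\zeta$ with compact support, and put

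$$\psi=\Big(\prod_{|S|>s}\partial_{e_S}\Big)\zeta .$$

Its Fourier transform is that of $\zeta$ times a nonzero polynomial, so $\psi\ne0$. Let $t$ be $\psi$ divided by the density of $V$.

For bounded $g$, the function $h(v)=\mathrm E[g(O_S)\mid V=v]$ is constant along $e_S$. The derivatives commute, so $\psi$ integrates to zero along every line in that direction. Hence $\mathrm E[t(V)g(O_S)]=\int\psi h=0$. ∎

### A.4 Proof of Theorem 1: necessity

A *bramble* is a family of nonempty connected vertex sets, no two of which are separated. We use the following result.

> **Seymour and Thomas (1993).** Every nonempty finite graph $H$ has a bramble such that no set of at most $\mathrm{tw}(H)$ vertices meets all its members.

Fix such a bramble in $H_B$. Let $\varphi_B(I)=1$ if $I$ contains a member, and $\varphi_B(I)=0$ otherwise. Then

$$\varphi_B\text{ is additive},\qquad \varphi_B(B\setminus S)=1\ \text{ whenever }|S|\le\mathrm{tw}(H_B).\tag{A2}$$

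For additivity, take separated $I,J$. A member inside $I\cup J$ is connected, so it lies in $I$ or in $J$. The sets $I$ and $J$ cannot both contain members, since those members would be separated.

**Step 1: one block.** Apply Lemma 3 to $\varphi_B$ with $u=-\log(1+t)$, and call the resulting law $\sigma_B^t$. Then $\sigma_B^0$ is the independence law with rates $p_i$. Since $\varphi_B$ takes only the values 0 and 1,

$$(1+t)\,\sigma_B^t=\sigma_B^0+t\,d_B,\qquad\text{where}\quad d_B\{R_I=1\}=p_I\{1-\varphi_B(I)\}.\tag{A3}$$

Taking $I=\emptyset$ shows that the signed measure $d_B$ has total mass one. By (A2) and Möbius inversion, $d_B(S)=0$ for $|S|\le\mathrm{tw}(H_B)$.

**Step 2: all blocks.** Let $B_1,\dots,B_m$ be pairwise adjacent blocks attaining $\kappa=\kappa(G)$, in topological order. Define

$$\sigma^0=\bigotimes_B\sigma_B^0,\qquad d=\bigotimes_{j=1}^m d_{B_j}\otimes\bigotimes_{\text{other }B}\sigma_B^0,\qquad \sigma^t=\frac{\sigma^0+t\,d}{1+t}.$$

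If $d(S)\ne0$, then $|S\cap B_j|\ge\mathrm{tw}(H_{B_j})+1$ for each $j$. Hence $d(S)=0$ for $|S|<\kappa$.

We check that $\sigma^t$ respects $G$ for small $|t|$. Write $S_j=S\cap B_j$ and

$$t_j=t\prod_{l<j}\frac{d_{B_l}(S_l)}{\sigma^0_{B_l}(S_l)},\qquad j=1,\dots,m+1.$$

These numbers are uniformly small when $|t|$ is small. By (A3),

$$\sigma_{B_j}^{t_j}(S_j)=\sigma_{B_j}^0(S_j)\,\frac{1+t_{j+1}}{1+t_j}.$$

The product over $j$ telescopes, giving

$$\sigma^t(S)=\prod_{j=1}^m\sigma_{B_j}^{t_j}(S_j)\prod_{\text{other }B}\sigma_B^0(S\cap B).$$

For $j\le m$, the number $t_j$ depends only on $t$ and on indicators in parent blocks of $B_j$. Lemma 3 generates each factor by unobserved causes within its block. Thus $\sigma^t$ is positive and satisfies G-2 and G-3.

**Step 3: two laws.** Let $L\le s<\kappa$. Let $Q$ be the normal law of $(V,Z)$ in Lemma 4(b), and scale the function $t(v)$ there so that its supremum norm is small. Define

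$$\mathrm P(dv,dz,S)=Q(dv,dz)\,\sigma^0(S),$$

$$\mathrm P'(dv,dz,S)=\{1+t(v)\}\,Q(dv,dz)\,\sigma^{t(v)}(S).$$

Since $|N|\ge\kappa>s$, Lemma 4(b) with $S=N$ gives $\mathrm E_Q[t(V)]=0$. So $\mathrm P'$ is a probability law. Both laws satisfy Assumption G, with pattern probabilities bounded away from zero.

Their difference is $t(v)\,Q(dv,dz)\,d(S)$. It vanishes when $|S|<\kappa$. When $|S|\ge\kappa$, its $O_S$-marginal vanishes by Lemma 4(b). The observed-data laws therefore agree. Both have completeness of order $s$ by Lemma 4(a). The laws of $V$ differ because $t\ne0$. ∎

### A.5 Proof of Corollary 1

By G-1 and the stage condition,

$$\mathrm P(R_{N_j}\mid V,Z,R_{<j}=1)=\mathrm P(R_{N_j}\mid V_{\le j},R_{<j}=1).$$

So G-1 holds for stage $j$ in its subpopulation. If $s\ge\kappa(G_j)$, Appendix A.2 identifies $\mathrm P(R_{N_j}=1\mid V_{\le j},R_{<j}=1)$. These probabilities are positive, so by induction each subpopulation has the same null sets for $V$ as the population. Their product is $\pi(\emptyset\mid V)$, and (3) applies.

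Conversely, suppose $s<\kappa(G_j)$ for some $j$. Make the stages independent, and give each its own $s$ fully observed SVs as in Lemma 4. In stage $j$, use the two laws of Appendix A.4. In every other stage, use one fixed normal law with indicators independent of each other and of the data. Independence across stages preserves completeness of order $s$ and the equality of the observed-data laws. The laws of $V$ differ. ∎

### A.6 Proof of Proposition 1

Let $S$ be covered and put $o_S(V)=\pi(S\mid V)/\pi(\emptyset\mid V)$. By G-1 and (6), for bounded $g$,

$$\mathrm E[g(O_S)\mathbb 1(\mathsf S=S)R_0]=\mathrm E\Big[g(O_S)\,\frac{\beta(S)}{\beta(\emptyset)}\,o_S(V)\,\mathbb 1(R=1)R_0\Big].$$

By G-4, $o_S$ is square integrable among cases with $R=1$ and $R_0=1$. Completeness therefore identifies $o_S$ up to a positive constant. Because $\alpha$ and $\beta$ are positive, this holds almost surely in the population.

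The equation $\mathrm P(\mathsf S=S)=\mathrm E[o_S(V)\mathbb 1(R=1)]$ determines the constant, or gives $o_S=0$ if its left side is zero. Appendix A.2 uses only these ratios, and (3) does not involve $Z_0$. ∎

## B Appendix to Section 4 (Further results for unobserved common causes)

### B.1 Proof of Theorem 2

**Sufficiency.** For almost every $v$, the function $f(I)=\log\mathrm P(R_I=1\mid V=v)$ is additive. The second part of (7) gives $\sum_Sc_Sf(N\setminus S)=0$. The first part then gives $\sum_Sc_S\log w_S=-f(N)$. Apply Lemma 1 and (3).

**Necessity.** Suppose (7) has no solution. By linear algebra, there are numbers $\varphi(C)$, indexed by nonempty connected sets, that sum to one over the components of $H-S$ for every $S\in\Delta$. Extend $\varphi$ additively, so that $\varphi(N\setminus S)=1$ on $\Delta$.

Take $\rho^u$ from Lemma 3. For $S\in\Delta$, we have $e^{-u}\rho^u\{\mathsf S\subseteq S\}=p_{N\setminus S}$. Since $\Delta$ is closed under subsets, Möbius inversion gives

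$$e^{-u}\rho^u(S)=\rho^0(S)\qquad(S\in\Delta).\tag{B1}$$

We construct the SVs by a standard secret-sharing device (compare Ito et al., 1987). Under a law $Q$, let $V_i$ and $Z_{ji}$, for $i\in N_V$ and $j\in N_Z$, be independent uniform signs. The SV with index $j$ is the vector $(Z_{ji})_{i\in N_V}$. Draw $\mathsf T$ uniformly from $\Delta$, independently of the signs, and put

$$Z_0=\Big(\mathsf T,\ \big(V_i\textstyle\prod_{j\in N_Z\setminus\mathsf T}Z_{ji}\big)_{i\in\mathsf T\cap N_V}\Big).$$

Every $S\in\Delta$ is covered when the complete-case law is $Q$. Indeed, the event $\mathsf T=S$ is observed, has positive probability and is independent of $V$. On that event, $O_S$ determines $V$.

Let $\chi(V)=\prod_iV_i$. We claim that

$$\mathrm E_Q[\chi(V)\mid O_S]=0\qquad(S\notin\Delta).\tag{B2}$$

Such an $S$ contains some $i\in N_V$, because $N_Z\in\Delta$. Condition on $\mathsf T$, and note that $S\not\subseteq\mathsf T$. There are two cases.

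- If $S\setminus\mathsf T$ contains a main variable, reverse its sign.
- Otherwise $i\in\mathsf T$ and there is some $j\in(S\cap N_Z)\setminus\mathsf T$. Reverse both $V_i$ and $Z_{ji}$.

In each case the transformation preserves the conditional law and $O_S$, and it reverses $\chi$. This proves (B2).

For small $u>0$, define

$$\mathrm P_\pm(dv,dz,S)=Q(dv,dz)\,\frac{e^{\mp u\chi(v)}}{\cosh u}\,\rho^{\pm u\chi(v)}(S).$$

These are probability laws satisfying Assumption G. By (B1), both have complete-case law $Q$. Their difference is

$$Q(dv,dz)\,\chi(v)\,\frac{e^{-u}\rho^u(S)-e^{u}\rho^{-u}(S)}{\cosh u}.$$

It vanishes for $S\in\Delta$ by (B1), and it has zero $O_S$-marginal otherwise by (B2). The observed-data laws agree, while

$$\mathrm P_\pm(V=v)=2^{-K}\{1\mp\chi(v)\tanh u\}.$$

**The indirect effect.** Let $K\ge2$, $Y=V_K$ and $M=(V_1,\dots,V_{K-1})$, with no covariates and a randomized $A$. Use $\mathrm P_\pm$ in the arm $A=1$. In the arm $A=0$, use $Q$ reweighted by $1+\tfrac12\prod_jM_j$, and draw the indicators independently of the data from $\rho^0$. The coverage argument is unchanged in this arm.

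Now $\mathrm E_\pm[Y\mid A=1,M]=\mp\tanh(u)\prod_jM_j$. Hence $\theta(1,1)=0$ and

$$\theta(1,1)-\theta(1,0)=\pm\tfrac12\tanh u.\qquad∎$$

### B.2 Proof of Theorem 3

We need a version of Lemma 4(b) with variable coefficients. Its proof uses the classical dimension count for common multiples of differential operators (compare Ore, 1933).

**Lemma 5.** *Let $\Omega\subseteq\mathbb R^K$ be open and nonempty. For $l=1,\dots,m$, let $b_l:\Omega\to\mathbb R$ and $\Phi_l:\Omega\to\mathbb R^{k_l}$ be smooth, with $k_l<K$. There is a nonzero smooth $\psi$, compactly supported in $\Omega$, such that*

$$\int\psi\,b_l\,(h\circ\Phi_l)=0$$

*for every $l$ and every bounded measurable $h$.*

*Proof.* A smooth matrix function with more columns than rows has a smooth, nowhere zero null vector on some nonempty open subset. To see this, work near a point of maximal rank and apply Cramer's rule to a largest nonsingular minor.

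Apply this fact to the Jacobians of the $\Phi_l$, shrinking $\Omega$ each time. We obtain nowhere zero smooth vector fields $\partial_l$ with $\partial_l\Phi_l=0$.

Put $n=mK$. We seek linear differential operators $D_0,\dots,D_m$ of order at most $n$, with smooth coefficients, such that

$$D_0(b_lf)=D_l(\partial_lf)\qquad\text{for all smooth }f\text{ and }l=1,\dots,m.\tag{B3}$$

Write the unknown coefficients to the left of the derivatives, so that they are not differentiated in (B3). Matching the coefficients of the derivatives of $f$ gives a homogeneous linear system with smooth entries. It has $(m+1)\binom{n+K}{K}$ unknowns and $m\binom{n+1+K}{K}$ equations. The first number is larger because $n+1>mK$. After shrinking $\Omega$ again, there is a smooth, nowhere zero solution.

For this solution, $D_0\ne0$. Otherwise $D_l\partial_l=0$ for every $l$. The leading symbol of $D_l\partial_l$ is the product of the two leading symbols, and that of $\partial_l$ is a nonzero linear form at every point. So every $D_l$ would vanish, a contradiction.

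The formal adjoint $D_0^*$ is therefore nonzero. Choose a smooth $\zeta$, compactly supported in $\Omega$, with $\psi=D_0^*\zeta\ne0$. For smooth $h$, (B3) gives

$$\int\psi\,b_l\,(h\circ\Phi_l)=\int\zeta\,D_l\{\partial_l(h\circ\Phi_l)\}=0.$$

Thus the image under $\Phi_l$ of the finite signed measure $\psi b_l\,dv$ is zero. This extends the identity to bounded measurable $h$. ∎

*Proof of Theorem 3.* Let $\Omega$ be the open set in the statement and $p$ the density of $V$ there. Take $\varphi$ as in (A2), and put $q_I(v)=\mathrm P(R_I=1\mid V=v)$. Define a signed measure $d(\cdot\mid v)$ by

$$d\{R_I=1\mid v\}=q_I(v)\{1-\varphi(I)\}.$$

It has total mass one and is smooth in $v$ on $\Omega$. Since $s\le\mathrm{tw}(H)$, we have $d(S\mid v)=0$ for $|S|\le s$.

For $|S|>s$, let $\Phi_S(v)$ list the main variables outside $S$ and the indices $\gamma_j(v)$ of the SVs outside $S$. It has $K+s-|S|<K$ coordinates. By (8), the law of $O_S$ given $V=v$ depends on $v$ only through $\Phi_S(v)$. Apply Lemma 5 to these maps, with $b_S=d(S\mid\cdot)$. We obtain $\psi\ne0$ such that

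$$\int\psi(v)\,d(S\mid v)\,\mathrm E[g(O_S)\mid V=v]\,dv=0\tag{B4}$$

for every $S\subseteq N$ and every bounded $g$. Taking $g=1$ and summing over $S$ gives $\int\psi=0$.

Let $t=\delta\psi/p$ on $\Omega$ and $t=0$ elsewhere. Define

$$\mathrm P'(dv,dz)=\{1+t(v)\}\,\mathrm P(dv,dz),\qquad \pi'(S\mid v)=\frac{\pi(S\mid v)+t(v)\,d(S\mid v)}{1+t(v)}.$$

The support of $\psi$ is compact. So for small $\delta>0$ these define a probability law satisfying G-1 and G-4. With one block, G-2 is automatic. Moreover,

$$\pi'\{R_I=1\mid v\}=q_I(v)\{1+t(v)\}^{-\varphi(I)},$$

which is multiplicative over separated sets. Applying this to all subsets of two separated sets, and inverting, gives G-3.

The two full laws differ by $t(v)\,d(S\mid v)\,\mathrm P(dv,dz)$. By (B4), their observed-data laws agree. The law of $Z$ given $V$ is unchanged, and the law of $V$ changes because $\psi\ne0$. ∎
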